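# Projection-based Stabilization of Linear Plants beyond Dissipativity

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection-based controller (PBC) keeps its input-output pair in a sector, and therefore stabilizes detectable plants whose dissipativity matches that sector. We ask what such a controller can do when no match exists. For minimal, strictly proper, single-input single-output linear plants we obtain two exact answers. First, if the relative degree is at least three and the sector may be chosen freely, a stabilizing PBC exists unless the plant has a zero at the origin and an odd number of unstable poles. Second, if the plant has no imaginary zeros, we determine when it can be stabilized on arbitrarily thin high-gain sectors. For relative degree two and positive high-frequency gain, this is possible exactly when the number of right-half-plane zeros is even, whereas a stable linear controller in the same sector tolerates none. In both constructions any decay rate can be prescribed. The controllers are time-invariant and consist of a linear observer and one projected state.

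## 1 Introduction

Projection-based controllers (PBCs) correct their dynamics whenever their input and output are about to leave a prescribed sector. The best-known example is the hybrid integrator-gain system [2], which can avoid overshoot that linear time-invariant (LTI) control cannot [3]. Existence of closed-loop solutions was established in [4].

Chu, van den Eijnden and Heemels [1] proved that a PBC stabilizes a detectable $(q,s,r)$-dissipative plant if the sector matches the supply rate and the internal controller dynamics are input-to-state stable (ISS). Negative imaginary plants were treated in [5]. In the setting of [1], however, every constant gain in the sector already stabilizes the plant. It remains unclear how much the free unprojected dynamics can contribute, and which plants are out of reach.

This paper studies that question for linear plants $G=N/D$, with $D$ monic, within the controller class of [1]. There are two main results.

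1. **Free choice of the sector (Theorem 1).** For relative degree at least three, a stabilizing PBC exists if and only if $N(0)\ne0$ or $D(0)>0$. A PBC with positively homogeneous dynamics exists if and only if the plant has the parity interlacing property.
2. **Thin high-gain sectors (Theorem 2).** Suppose there are no imaginary zeros. Stabilization on $[k,\varrho k]$, for every $\varrho>1$ and all large $k$, is possible in exactly two cases. Both require a positive high-frequency gain. Either the relative degree is one and there are no right-half-plane zeros, or the relative degree is two and their number is even.

The second result contrasts with the root-locus rule that high gain and right-half-plane zeros produce instability. A controller whose output is at every instant within one percent of $ky$ can stabilize an unstable non-minimum-phase plant at a prescribed rate. By [1], the same controller stabilizes every detectable passive nonlinear plant considered there.

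For LTI controllers, the corresponding problems are strong stabilization, characterized by parity interlacing [6], and its norm-constrained version [7]. Time-varying output gains are the subject of Brockett's problem [8], [9], and hybrid output feedback was studied in [10], [11]. These approaches use an external clock or discrete states, which the class of [1] does not provide. Nonlinear dynamic feedback without a sector constraint is considered in [12].

Our use of a fast oscillation to act on the zero dynamics is related to vibrational feedback [13]. The main difficulty here is to start that oscillation from *every* initial state with time-invariant dynamics. We do so by using the motion of the plant as a clock. Our necessary condition adapts the classical index argument [14], [15].

Section 2 describes the setting and Section 3 the controller designs. Section 4 contains the main results, Section 5 two examples, and Section 6 the conclusion.

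## 2 System description and problem formulation

### 2.1 System configuration and plant model

The plant is a minimal single-input single-output system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n, \tag{1}$$
with transfer function $G=N/D$, where $D(s)=\det(sI-A)$. Its relative degree is $r\ge1$, and $\beta$ is the leading coefficient of $N$. Poles and zeros are counted with multiplicity.

Let $\lambda^*$ be the largest real zero of $N$ at which $D<0$, with $\lambda^*=-\infty$ if there is none. The inequality $\lambda^*<0$ is the *parity interlacing property*. It holds exactly when a stable LTI controller stabilizes (1) [6].

We write $\operatorname{sat}_c$ for projection onto $[-c,c]$ and $\partial=d/dt$. The following standard fact is used repeatedly.

**(Z)** The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of that function.

### 2.2 Projection-based control

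For $k_1<k_2$, let $I(y)$ be the interval with endpoints $k_1y$ and $k_2y$, and put $S_{[k_1,k_2]}=\{(y,z_1):z_1\in I(y)\}$. As in [1], a PBC on this sector has unprojected dynamics
$$\dot z_1=f_1(z_1,z_2,y),\qquad \dot z_2=f_2(z_1,z_2,y),\qquad u=-z_1. \tag{2}$$
Here $z_1$ is scalar, $f_c=(f_1,f_2)$ is continuous, and the $z_2$-dynamics are ISS with respect to $(z_1,y)$. The projection replaces $f_1$ by the nearest value for which $(\dot y,\dot z_1)$ is tangent to the sector. Local Carathéodory solutions $\xi=(x,z)$ exist [4].

An absolutely continuous $\xi$ with $z_1\in I(y)$ is a solution exactly when $x$ and $z_2$ obey their unprojected equations and, almost everywhere,
$$z_1>\min I(y)\ \Rightarrow\ \dot z_1\le f_1,\qquad z_1<\max I(y)\ \Rightarrow\ \dot z_1\ge f_1. \tag{3}$$
Indeed, projected velocities satisfy (3). Conversely, (Z) gives $\dot z_1=k_i\dot y$ on $\{z_1=k_iy\}$ and $\dot z_1=\dot y=0$ on $\{y=0\}$. Together with (3), this identifies $\dot z_1$ as the projected velocity.

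A PBC is *homogeneous* if $f_c(cz,cy)=cf_c(z,y)$ for all $c>0$. This includes all PBCs with linear unprojected dynamics.

### 2.3 Problem formulation

A PBC *stabilizes* (1) if all maximal solutions are defined on $[0,\infty)$ and the origin is globally asymptotically stable. It achieves the *rate* $\alpha>0$ if, for some $M$, all solutions satisfy $|\xi(t)|\le Me^{-\alpha t}|\xi(0)|$.

We ask which plants can be stabilized on some sector, and which have the following stronger property.

**Definition 1.** The plant is *high-gain stabilizable by projection* if, for every $\varrho>1$ and all sufficiently large $k$, some PBC on $S_{[k,\varrho k]}$ stabilizes it.

## 3 Design of projection-based controllers

### 3.1 From state feedback to a PBC

It suffices to find a possibly discontinuous state feedback $u=U(x)$ that respects the sector. Its Krasovskii solutions are the trajectories with
$$u\in\mathcal U(x):=\bigcap_{\delta>0}\overline{\operatorname{con}}\,U(\{x':|x'-x|<\delta\})$$
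almost everywhere.

**Lemma 1.** Let $(A,B,C)$ be a controllable realization of $G$ whose unobservable eigenvalues have real part less than $-\alpha<0$. Let $U$ be a Borel function with $-U(x)\in I(Cx)$ and $U(cx)=cU(x)$ for some $c>1$. Suppose that, for some norm and some $T>0$, all Krasovskii solutions satisfy
$$\|x(T)\|\le\tfrac14e^{-\alpha T}\|x(0)\|. \tag{4}$$
Then a PBC on the same sector, with globally Lipschitz $f_c$, achieves the rate $\alpha$. It is homogeneous if $U(cx)=cU(x)$ for all $c>0$.

*Proof.* The minimal plant is a quotient of this realization, so we may work with the latter. For a smooth probability density $\psi$ supported in the unit ball, set
$$U_\delta(x)=\int U(x+\delta|x|s)\psi(s)\,ds .$$
This function is smooth away from zero and scales like $U$, so it is globally Lipschitz. Choose $F$ such that the eigenvalues of $A-FC$ have real part less than $-\alpha$, and take
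$$f_1=-\nu\big(z_1+U_\delta(z_2)\big),\qquad f_2=Az_2-Bz_1+F(y-Cz_2),$$
with $\nu=(1+\operatorname{Lip}U_\delta)/\delta$. The $z_2$-dynamics are ISS, and $\tilde x=x-z_2$ decays at rate $\alpha$. Since $z_1\in I(y)$, the pair $(x,z_2)$ satisfies a linear growth bound independent of $\delta$.

Let $z^*$ be the projection of $-U_\delta(z_2)$ onto $I(y)$. If $z_1>z^*$, then $z_1>\min I(y)$ and $-U_\delta(z_2)\le z^*$, so (3) gives $\dot z_1\le-\nu(z_1-z^*)$. The case $z_1<z^*$ is symmetric. Hence
$$\partial|z_1-z^*|\le-\nu|z_1-z^*|+|\dot z^*|,$$
and $\int_0^T|z_1-z^*|\,dt=O(\delta)$ for bounded initial states.

Let $\delta\to0$ along solutions with $1\le\|x(0)\|\le c$ and $\|\tilde x(0)\|\le\delta\|x(0)\|$. Along a subsequence, $x$ and $z_2$ converge uniformly to the same limit $\bar x$, and $z_1$ converges weakly. The distance from $-z^*(t)$ to the interval $\mathcal U(\bar x(t))$ tends to zero for every $t$. Thus $\bar x$ is a Krasovskii solution and satisfies (4).

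By scaling, for a small fixed $\delta$ we therefore have $\|x(T)\|\le\frac12e^{-\alpha T}\|x(0)\|$ whenever $\|\tilde x(0)\|\le\delta\|x(0)\|$. Using the growth bound in the remaining case gives, for all solutions,
$$\|x(T)\|\le\tfrac12e^{-\alpha T}\|x(0)\|+M\|\tilde x(0)\|.$$
Iteration proves the claim. ∎

### 3.2 A Lyapunov function and a clock

Both designs involve an equation $p(\partial)w=v$, with $p$ monic of degree $m$. In the coordinates $\zeta=(w,\dots,w^{(m-1)})$ it reads
$$\dot\zeta=Z\zeta+gv. \tag{5}$$
The vector $q_\lambda=(1,\lambda,\dots,\lambda^{m-1})$ satisfies $Zq_\lambda+gp(\lambda)=\lambda q_\lambda$.

Fix $\alpha'>\alpha>0$. By controllability and the Riccati equation, there is $P\succ0$ such that $V(\zeta)=\zeta^\top P\zeta$ and $\ell(\zeta)=g^\top P\zeta$ satisfy
$$\zeta^\top PZ\zeta-\ell(\zeta)^2<-\alpha'V(\zeta)\qquad(\zeta\ne0). \tag{6}$$
Consequently, $\dot V\le-2\alpha'V$ whenever $-v\ell\ge\ell^2$.

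On $\{\zeta_1\neq0\}$ we use one of two clocks $h$, each with an associated set $\Lambda$:

- **(C1)** $h=\log|\zeta_1|$ and $\Lambda=\{0\}$, for $m\ge2$;
- **(C2)** $h=\zeta_2/\zeta_1$ and $\Lambda=[-\alpha',\infty)$, for $m\ge3$.

The second clock produces homogeneous controllers. In both cases $\dot h=\chi(\zeta)$ does not depend on $v$. The clock runs on the open cone $\mathcal R=\{\zeta_1\ne0,\ \chi\ne0\}$.

**Lemma 2.** We have $\ell(q_\lambda)>0$ for $\lambda\in\Lambda$. Moreover, let $\zeta$ solve (5) with bounded $v$. For almost every $t$ with $0\ne\zeta(t)\notin\mathcal R$,
$$\zeta=\zeta_1q_\lambda,\qquad \dot\zeta=\lambda\zeta,\qquad v=p(\lambda)\zeta_1, \tag{7}$$
where either $\lambda\in\Lambda$ or $\lambda<-\alpha'$.

*Proof.* If $\ell(q_\lambda)=0$, then (6) gives $\lambda<-\alpha'$. The polynomial $\ell(q_\lambda)$ has leading coefficient $g^\top Pg>0$, which proves the first claim.

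Repeated use of (Z) gives $\zeta=0$ almost everywhere on $\{\zeta_1=0\}$. Elsewhere put $\lambda=\zeta_2/\zeta_1$. On $\{\chi=0\}$ we have $\lambda=0$ for (C1), and $\dot\lambda=0$ almost everywhere for both clocks. Applying (Z) successively to $\zeta_{i+1}-\lambda\zeta_i$ yields (7). ∎

### 3.3 Relative degree at least three

Put (1) in controllable canonical form, so that it is (5) with $p=D$, $\zeta=x$ and $v=u$. Assume that
$$D(\lambda)>0\quad\text{at every zero }\lambda\in\Lambda\text{ of }N. \tag{8}$$
The set $\{\lambda\in\Lambda:D(\lambda)\le0\}$ is compact, and $Cq_\lambda=N(\lambda)$ does not vanish on it. Hence, for small $\theta>0$, the cone $\mathcal O=\{|Cx|\le\theta|x|\}$ contains none of these $q_\lambda$.

For $\Delta\in(0,1]$ and $k>0$, define
$$U(x)=\begin{cases}0,&x\in\mathcal O,\ x_1\ne0,\ \lfloor h(x)/\Delta\rfloor\text{ odd},\\ -\operatorname{sat}_{k|y|}\big(4\ell(x)\big),&\text{otherwise.}\end{cases} \tag{9}$$
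This feedback respects $S_{[-k,k]}$. It commutes with scaling by $e^{2\Delta}$ for (C1), and with all positive scalings for (C2). The pauses in (9) prevent trajectories from sticking to $y=0$, where the sector allows no input.

### 3.4 Relative degree two

Let $r=2$ and $\beta>0$. After scaling the input we have $\beta=1$. Assume that
$$N>0\quad\text{on }\Lambda. \tag{10}$$
Take $\gamma>\alpha'$ and $p=(s+\gamma)N$, and realize $G$ by $(\partial+\gamma)D(\partial)w=u$, $y=p(\partial)w$. Polynomial division gives
$$\dot\zeta=Z\zeta+gy,\qquad \ddot y=a(\zeta)-a_0y-a_1\dot y+u,$$
with $a$ linear. The only unobservable mode is $w=e^{-\gamma t}$. Therefore $a(e^{Zt}\zeta)$ vanishes on an interval only if $\zeta\in\mathcal N:=\mathbb Rq_{-\gamma}$.

A gain close to $\omega^2$ makes $y$ oscillate at a frequency close to $\omega$. We will steer $\zeta$ by the mean of this oscillation. Given $\varrho>1$, choose $\theta\in(0,\frac18]$ with $(1+2\theta)/(1-2\theta)\le\varrho$. Define the scaled velocity, the bias and the amplitude by
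$$\eta=\frac{\dot y}{\omega},\qquad b(\zeta,y)=-\operatorname{sat}_{\theta(|y|-|\zeta|)^+}\big(15\ell(\zeta)\big),\qquad R^2=\eta^2+y^2-2\int_0^yb(\zeta,s)\,ds .$$
Note that $|R^2-\eta^2-y^2|\le\theta y^2$.

Choose $H\ge2$ such that $b=-15\ell$ whenever $|y|\ge H|\zeta|/2$. Then choose $\varepsilon\in(0,\theta]$ such that
$$2\varepsilon H|\ell(\zeta)||\zeta|\le(\alpha'-\alpha)V(\zeta),\qquad \varepsilon H|q_\lambda|<p(\lambda)\quad(\lambda\in\Lambda). \tag{11}$$
The second inequality can be met because $p$ is positive on $\Lambda$ and has degree $m$.

Let $\tau(\zeta)=\inf\{t\ge0:h(e^{-Zt}\zeta)\in\Delta\mathbb Z\}$, with $\tau=0$ if this set is empty. Put $L=\log\log\omega$. The feedback is
$$U=-\omega^2(y-b+\mu),\qquad
\mu=\begin{cases}\varepsilon\operatorname{sat}_{|y|}(\eta)&\text{in mode 0 (damping)},\\[2pt] \dfrac L\omega\dfrac{a(\zeta)}{|\zeta|}\cos\big(\omega\tau(\zeta)\big)\,y&\text{in mode 1 (seeding)},\\[6pt] -\varepsilon\operatorname{sat}_{|y|}(\eta)&\text{in mode 2 (pumping)}.\end{cases} \tag{12}$$
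If $\zeta\in\mathcal R$ and $R\le H|\zeta|$, the mode is $\lfloor\operatorname{sign}(\chi)h/\Delta\rfloor$ modulo 3. Otherwise it is 0. If $m$ is too small for the chosen clock, all roots of $p$ are real and less than $-\alpha'$, and we use mode 0 everywhere.

For large $\omega$ we have $|b|,|\mu|\le\theta|y|$. Thus (12) respects $S_{[k,\varrho k]}$ with $k=(1-2\theta)\omega^2$. It is Borel and commutes with scaling by $e^{3\Delta}$ for (C1), and with all positive scalings for (C2).

Pumping alone would leave exceptional trajectories on which the oscillation never starts. The damping mode erases the previous oscillation, and the seeding mode then creates one that the residue cannot cancel.

## 4 Main results

### 4.1 A necessary condition

**Lemma 3.** Suppose a PBC on $S_{[k_1,k_2]}$ stabilizes (1). Then
$$\max_{k\in[k_1,k_2]}\big(D(\lambda)+kN(\lambda)\big)\ge0 \tag{13}$$
for $\lambda=0$. If the PBC is homogeneous, (13) holds for all $\lambda\ge0$, and for all $\lambda>-\alpha$ if it achieves the rate $\alpha$.

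*Proof.* For a homogeneous PBC, (3) shows that multiplication by $e^{-\lambda t}$ maps the solutions onto those of the loop with data $A-\lambda I$ and $f_c-\lambda z$. This loop is globally asymptotically stable for the stated $\lambda$. The argument below does not use ISS, so it suffices to treat $\lambda=0$.

We first replace the projection by a penalty, as in anti-windup approximations [16]. Let $\Pi\xi$ be $\xi$ with $z_1$ projected onto $I(y)$. Let $f^\nu$ be the unprojected closed-loop field, with $f_c$ replaced by a smooth function at distance at most $1/\nu$. The field
$$F_\nu(\xi)=f^\nu(\Pi\xi)-\nu(\xi-\Pi\xi)$$
is locally Lipschitz and leaves $\{x=0\}$ invariant.

Consider its solutions $\xi^\nu$ with bounded initial states, as $\nu\to\infty$. While they remain bounded, the functions $\Pi\xi^\nu$ are equi-Lipschitz, and
$$\partial|\xi^\nu-\Pi\xi^\nu|\le M-\nu|\xi^\nu-\Pi\xi^\nu|.$$
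A subsequence therefore converges, locally uniformly for $t>0$. Where the limit has $z_1>\min I(y)$, we eventually have $\dot z_1^\nu\le f_1^\nu$, and similarly at the other endpoint. The limit thus satisfies (3) and is a closed-loop solution. Since closed-loop solutions do not escape in finite time, the convergence extends to all compact subsets of $(0,\infty)$.

The same compactness holds for sequences of exact solutions. Together with asymptotic stability, it gives $T$ such that all solutions starting in $\Pi(\{|\xi|=1\})$ satisfy $|\xi(t)|\le\frac12$ for $t\ge T$.

It follows that, for large $\nu$, the flow $\varphi_T$ of $F_\nu$ maps the unit sphere into the open unit ball. Also, no equilibrium or periodic orbit of period at most $T$ meets the sphere, since a limit of such orbits would return to it forever. The homotopy $(\xi-\varphi_t\xi)/t$, $0<t\le T$, shows that $-F_\nu$ has degree one on the unit ball. The same holds for its restriction to $\{x=0\}$.

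Suppose that (13) fails. Write $F_\nu=(F^x,F^z)$ and consider
$$\big((1-s)F^x(x,z)+s(A-k_1BC)x,\ \ F^z((1-s)x,z)\big),\qquad 0\le s\le1.$$
The first component equals $(A-kBC)x$ for some $k\in[k_1,k_2]$, and $\det(kBC-A)=D(0)+kN(0)<0$. It therefore vanishes only at $x=0$, where the homotopy equals $F_\nu$. So there are no zeros on the sphere. The product formula for the degree at $s=1$ gives
$$1=\operatorname{sign}\det(k_1BC-A)=-1,$$
a contradiction. ∎

### 4.2 Stabilization on a freely chosen sector

**Theorem 1.** Let the plant (1) have relative degree $r\ge3$.

(a) A stabilizing PBC exists on some sector if and only if $N(0)\ne0$ or $D(0)>0$. In that case every rate is achievable on a sufficiently wide sector.

(b) A stabilizing homogeneous PBC exists on some sector if and only if $\lambda^*<0$. In that case the supremum of the rates achievable by homogeneous PBCs, over all sectors, is $-\lambda^*$.

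*Proof.* Necessity and the upper bound on the rate follow from Lemma 3, because $N$ and $D$ are coprime. For sufficiency use (9), with (C1) in part (a), and with (C2) and $\alpha<\alpha'<-\lambda^*$ in part (b). Then (8) holds. By Lemma 1, it remains to establish (4) for some $\Delta$ and $k$.

*Step 1: passage to the limit.* Fix $T$ so large that $\dot V\le-2\alpha'V$ on $[0,T]$ implies (4) with strict inequality for $x(0)\neq0$. Suppose (4) fails for every $\Delta$ and $k$. Scale the offending solutions so that $1\le|x(0)|\le e^2$. Their inputs lie between $0$ and $-4\ell(x)$, so they are equi-Lipschitz and bounded away from zero.

Let first $k\to\infty$ and then $\Delta\to0$, along subsequences on which states converge uniformly and inputs weakly. Call the first limits *$\Delta$-trajectories* and the second the *limit trajectory*. All of them satisfy $u\ell\le0$. We obtain a contradiction by showing that the limit trajectory satisfies $\dot V\le-2\alpha'V$ almost everywhere.

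*Step 2: the clock is stopped or not needed.* Outside $\mathcal O$ we have $u=-4\ell$, and (6) applies. On $\mathcal O\setminus\mathcal R$, (7) holds almost everywhere. If $\lambda\in\Lambda$, then $u\ell\le0$ and Lemma 2 give $D(\lambda)\le0$, contrary to the choice of $\mathcal O$. Hence $\lambda<-\alpha'$ and $\dot V=2\lambda V$.

*Step 3: the clock runs.* Let $t$ be a Lebesgue point of $u$ with $x(t)\in\mathcal R$. We show that $-u\ell\ge\ell^2$ at $t$, and may assume $\ell(x(t))\ne0$.

On a short interval $J$ around $t$, the clock is strictly monotone along the approximating $\Delta$-trajectories. The parity of $\lfloor h/\Delta\rfloor$ divides $J$ into alternating even and odd intervals. Apart from the two end pieces, the ratios of their lengths tend to one as first $\Delta\to0$ and then $|J|\to0$. On even intervals, $u=-4\ell$ almost everywhere on $\{y\ne0\}$. This proves the claim if $y(t)\ne0$.

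Suppose $y(t)=0$. For short $J$ we then have $u=0$ on the odd intervals. Write
$$y^{(r)}=a+\beta u,\qquad a=CA^rx.$$
By (Z), almost everywhere on $\{y=a=0\}$ we have $u=0$, and then $CA^jx=0$ for all $j$. Observability makes this set null, so we may assume $a\ne0$ at $t$.

If $|a|>2|\beta\ell|$ at $t$, this inequality persists on $J$. By (Z), $|u|=|a/\beta|$ almost everywhere on $\{y=0\}$. Thus $-u\ell\ge2\ell^2$ on all even intervals, and the claim follows.

Otherwise, both $a$ and $a-4\beta\ell$ have constant nonzero signs on $J$. Call an even interval *clean* if $(y,\dots,y^{(r-1)})$ does not vanish on its closure. On a clean interval the set $\{y=0\}$ is null, so $u=-4\ell$ almost everywhere.

Of two consecutive even intervals, at least one is clean. If not, let $t_0$ be the last zero of $(y,\dots,y^{(r-1)})$ in the closure of the first, and $t_1$ its first zero in the closure of the second. On $(t_0,t_1)$, the function $y^{(r)}$ equals successively
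$$a-4\beta\ell,\qquad a,\qquad a-4\beta\ell,$$
where the outer pieces may be empty. It changes sign at most twice. Hence some polynomial $Q$ of degree at most two satisfies $Qy^{(r)}>0$ almost everywhere. Since $r\ge3$, three integrations by parts give $\int_{t_0}^{t_1}Qy^{(r)}dt=0$, which is impossible.

Thus $-u\ell=4\ell^2$ on asymptotically at least a quarter of $J$, and $-u\ell\ge0$ on the rest. Letting $\Delta\to0$ and then $|J|\to0$ proves the claim, and (6) completes the proof. ∎

### 4.3 Stabilization on thin high-gain sectors

**Theorem 2.** Suppose $N$ has no zero on the imaginary axis. The plant (1) is high-gain stabilizable by projection if and only if $\beta>0$ and one of the following holds:

(i) $r=1$ and $N$ has no right-half-plane zero;

(ii) $r=2$ and $N$ has an even number of right-half-plane zeros.

In case (ii), for every $\varrho>1$ and $\alpha>0$, the rate $\alpha$ is achievable on $S_{[k,\varrho k]}$ for all large $k$. The PBC can be chosen homogeneous if $N$ has no real zero in $[-\alpha,\infty)$. If $N$ changes sign on $(0,\infty)$, no homogeneous PBC on these sectors is stabilizing for large $k$.

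*Proof.* Along any closed-loop solution, $u=-\kappa(t)y$ with $\kappa(t)\in[k,\varrho k]$. We use the following form of the inertia theorem. If a matrix $E$ has no imaginary eigenvalue, there is a symmetric $X$ with $E^\top X+XE\succ0$, and $X$ has the same inertia as $E$.

*Step 1: necessity and case (i).* Write the minimal plant in normal form, with zero dynamics $\dot\zeta=Z_0\zeta+g_0y$. Use the time $k^{1/r}t$ and the coordinates $\zeta$ and $k^{-j/r}y^{(j)}$, $0\le j<r$. The system matrix becomes $A_\infty+O(\varrho-1)+O(k^{-1/r})$, where the nonzero eigenvalues of $A_\infty$ are the roots of $s^r+\beta$.

If $\beta<0$ or $r\ge3$, one of these roots has positive real part. Apply the inertia theorem to $A_\infty-\sigma I$ with small $\sigma>0$. For $\varrho$ near one and large $k$, the resulting quadratic form $W$ satisfies $\dot W\ge2\sigma W$. It takes positive values, so stabilization is impossible.

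If $r=1$ and $\beta>0$, choose $X$ for $Z_0$ and put $W=\zeta^\top X\zeta-y^2$. For large $k$, $\dot W$ is bounded below by a positive definite form. If there is a right-half-plane zero, $W$ takes positive values and stabilization is impossible. Otherwise $-W$ is a Lyapunov function, and the PBC with the single state $z_1$ and $f_1=0$ is stabilizing.

If $r=2$ and $\beta>0$, the number of right-half-plane zeros is even exactly when $N(0)>0$. Lemma 3 with large $k$ shows that this is necessary. It also gives the last assertion of the theorem.

For sufficiency in case (ii), use the design of Section 3.4. Condition (10) holds for (C1). Under the hypothesis for homogeneous PBCs, it holds for (C2) with $\alpha'$ close to $\alpha$. We verify (4) in the norm $\|x\|^2=|\zeta|^2+y^2+\eta^2$.

*Step 2: amplitude estimates.* Consider Krasovskii solutions on a fixed interval $[0,T]$, with $\Delta\le1$ and $1\le\|x(0)\|\le e^3$. Below, $c$, $M$ and $K$ denote positive constants independent of $\omega$. We have
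$$\dot y=\omega\eta,\qquad \dot\eta=-\omega(y-b+\mu)-a_1\eta+\frac{a(\zeta)-a_0y}{\omega}. \tag{14}$$
The bias $b$ is Lipschitz and vanishes for $|y|\le|\zeta|$. The variation of $\zeta$ therefore contributes only $O(R^2)$ to $\partial R^2$. In the interior of the damping region (upper sign) or the pumping region (lower sign), it follows that
$$\dot R=\mp\,\varepsilon\omega\,\frac{\eta\operatorname{sat}_{|y|}(\eta)}{R}+O\Big(R+\frac{|\zeta|}{\omega}\Big)\qquad(R>0). \tag{15}$$
Since damping is active when $R>H|\zeta|$, the function $\max(R,H|\zeta|)$ grows at a bounded exponential rate. Thus $R$, $\zeta$ and $\dot\zeta$ are bounded uniformly in $\omega$ and $\Delta$.

Let $\phi$ be the polar angle of $(y,-\eta)$. For large $K$ and $\omega$, (14) gives, in all modes,
$$\omega/2\le\dot\phi\le2\omega\qquad\text{whenever }R\ge K\omega^{-2}. \tag{16}$$
Furthermore,
$$\frac{\eta\operatorname{sat}_{|y|}(\eta)}{R^2}\ge\frac{|\sin\phi|\min(|\sin\phi|,|\cos\phi|)}{1+\theta},$$
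and the right side has positive mean over a revolution. The error in $\dot R/R$ from (15) is $O(1+\omega/K)$. After increasing $K$, we obtain, on any interval $[s,t]$ with $R\ge K\omega^{-2}$,
$$R(t)\le Me^{-c\omega(t-s)}R(s)\ \text{ while damping},\qquad R(t)\ge M^{-1}e^{c\omega(t-s)}R(s)\ \text{ while pumping}. \tag{17}$$

An excursion of $R$ above $\max(H|\zeta|,K\omega^{-2})$ therefore lasts $O(\omega^{-1}\log\omega)$, and $\dot R\le M$ during it. Hence
$$R\le H|\zeta|+o(1)\qquad(\omega\to\infty), \tag{18}$$
uniformly on compact subsets of $(0,T]$.

*Step 3: passage to the limit.* Form $\Delta$-trajectories of $\zeta$ by letting $\omega\to\infty$, and then limit trajectories by letting $\Delta\to0$. Since $\eta$ is bounded, (14) shows that $y-b+\mu$ tends weakly to zero. With bars denoting weak limits, both kinds of trajectory satisfy
$$\dot\zeta=Z\zeta+g(\bar b-\bar\mu),\qquad \bar b\,\ell\le0,\qquad|\bar\mu|\le\varepsilon H|\zeta|. \tag{19}$$
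The last inequality follows from (18) and $|\mu|\le\varepsilon R+O(L/\omega)$.

*Step 4: every cycle starts the oscillation.* Suppose a limit trajectory lies in $\mathcal R\setminus\mathcal N$ at some time in $(0,T)$. Choose a compact ball in $\mathcal R\setminus\mathcal N$ centered at that point. On a short time interval $J$, for small $\Delta$ and then large $\omega$, the approximating solutions stay in the concentric ball of half the radius.

Along these solutions the clock is strictly monotone. It divides $J$ into successive damping, seeding and pumping intervals with lengths comparable to $\Delta$. Fix $\Delta$ and consider one complete cycle, with seeding interval $[t_1,t_2]$. Constants may now depend on $\Delta$ and on the ball.

By (17), the damping interval gives $R(t_1)=O(\omega^{-2})$. On $[t_1,t_2]$ put
$$E(t)=e^{i\omega(t-t_1)},\qquad \Psi=\big(\omega^2\eta+i(\omega^2y-a)\big)E^{-1},\qquad a=a(\zeta(t)).$$
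Then $\Psi(t_1)=O(1)$. As long as $|\Psi|\le\omega$, the amplitude $R$ is small, so $b=0$ and the seeding mode is active. Equation (14) becomes
$$\dot\Psi=-E^{-1}\Big(L\frac{a}{|\zeta|}\cos(\omega\tau)\,\omega^2y+a_1\omega^2\eta+a_0\omega y+i\dot a\Big). \tag{20}$$
Thus $|\dot\Psi|\le ML(1+|\Psi|)$. Since $L=\log\log\omega$, Gronwall's inequality bounds $\Psi$ and $\dot\Psi$ by $\omega^{o(1)}$. In particular, (20) holds on all of $[t_1,t_2]$, and $|y|\le\omega^{-2+o(1)}$ there.

For small $\Delta$, $\tau(\zeta(t))$ is the time that the flow $e^{-Zs}$ needs to reach the level set of $h$ through $\zeta(t_1)$. This crossing is transversal and occurs within the chosen ball. Hence $\tau$ is locally smooth, with bounded gradient and $\nabla\tau\cdot Z\zeta=1$. Consequently $\dot\tau=1+O(|y|)$, and
$$\cos(\omega\tau)=\operatorname{Re}E+O(\omega^{-1+o(1)}).$$

Insert this in (20), together with
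$$\omega^2\eta=\operatorname{Re}(\Psi E),\qquad \omega^2y=a+\operatorname{Im}(\Psi E),\qquad \dot a=a(Z\zeta)+O(|y|).$$
The result is
$$\dot\Psi=-\frac{a_1}2\Psi-\frac L2\frac{a^2}{|\zeta|}+\sum_{0<|j|\le3}c_j(t)E^j+O(\omega^{-1+o(1)}),$$
where the $c_j$ and their derivatives are bounded by $\omega^{o(1)}$. After variation of constants, integration by parts shows that the oscillatory terms contribute $o(1)$. Therefore
$$\Psi(t_2)=O(1)-\frac L2\int_{t_1}^{t_2}e^{-a_1(t_2-t)/2}\,\frac{a(\zeta(t))^2}{|\zeta(t)|}\,dt .$$
Here $\zeta(t)=e^{Z(t-t_1)}\zeta(t_1)+o(1)$, and $\zeta(t_1)$ lies in a compact set disjoint from $\mathcal N$. The integral is thus bounded away from zero, and $\omega^2R(t_2)\to\infty$.

In the pumping interval, (17) now keeps $R$ above $K\omega^{-2}$ and brings it to $H|\zeta|$ within time $O(\omega^{-1}\log\omega)$. Any later excursion below $H|\zeta|$ in this interval lasts $O(1/\omega)$ by (17), and has $\dot R\ge-M$ by (15). So $R\ge H|\zeta|-o(1)$ on all but a vanishing part of the interval.

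By (16), $|\cos\phi|\ge1/\sqrt2$ during asymptotically at least one fifth of that time. At those instants $|y|\ge\frac23R\ge H|\zeta|/2$, and hence $b=-15\ell$. The fraction of $J$ occupied by pumping intervals tends to one third as $\Delta\to0$ and then $|J|\to0$. Since $b\ell\le0$ at all times, Lebesgue differentiation gives, for every limit trajectory,
$$-\bar b\,\ell\ge\ell^2\quad\text{almost everywhere on }\{\zeta\in\mathcal R\setminus\mathcal N\}. \tag{21}$$

*Step 5: decay.* Every limit trajectory satisfies $\dot V\le-(\alpha+\alpha')V$ almost everywhere:

- On $\mathcal R\setminus\mathcal N$, use (6), (11), (19) and (21).
- On $\mathcal N$, use $Z\zeta=-\gamma\zeta$ with (11) and (19).
- Elsewhere, (7) holds with $v=\bar b-\bar\mu$. If $\lambda\in\Lambda$, then $p(\lambda)|\zeta_1|=v\operatorname{sign}\ell\le\varepsilon H|\zeta|$, contrary to (11). Thus $\lambda<-\alpha'$ and $\dot V=2\lambda V$.

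In the low-order cases where only damping is used, (17) gives $\dot\zeta=Z\zeta$ in the limit. In all cases,
$$|\zeta(T)|\le M_0e^{-(\alpha+\alpha')T/2},$$
with $M_0$ independent of $T$.

Suppose that for every $\Delta$, (4) fails for arbitrarily large $\omega$. By (18), $\|x(T)\|\le(1+2H)|\zeta(T)|+o(1)$. Some limit trajectory then has
$$(1+2H)|\zeta(T)|\ge\tfrac14e^{-\alpha T},$$
which is impossible if $T$ is chosen large enough. Hence, for some $\Delta$, (4) holds for all large $\omega$. Lemma 1 completes the proof. ∎

**Remark 1.** Case (ii) has no LTI counterpart when a right-half-plane zero is present. A stable LTI controller $\mathcal C$ whose Nyquist plot lies in the disc with diameter $[k,\varrho k]$ satisfies $|1/\mathcal C|\le1/k$ in the right half-plane. For large $k$, Rouché's theorem gives a zero of $G+1/\mathcal C$, and hence a closed-loop pole, near every right-half-plane zero of $G$.

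**Remark 2.** The criterion in Theorem 1(a) fails for $r=1$. The plant $\dot\zeta=\zeta+y$, $\dot y=\zeta+u$ has $N(0)=-1$. Every input $u=-\kappa(t)y$ leaves the positive quadrant invariant, and there $\dot\zeta\ge\zeta$.

## 5 Illustrative examples

### 5.1 Mass with an all-pass actuator

Consider
$$G(s)=\frac1{s^2}\cdot\frac{s^2-6s+12}{s^2+6s+12}.$$
No constant gain stabilizes this plant, since the two lowest coefficients of $D+kN$ are $12k$ and $-6k$. We have $r=2$ and $\beta=1$, and the two right-half-plane zeros are non-real.

By Theorem 2, for any prescribed rate and all large $k$, a homogeneous PBC on $S_{[k,1.01k]}$ achieves that rate. By Remark 1, no stable LTI controller in the same sector even stabilizes the plant for large $k$.

### 5.2 Inverted pendulum on a cart

With measured cart position and a first-order actuator, a normalized linear model is
$$G(s)=\frac{s^2-1}{s^2(s^2-2)(s+10)}.$$
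Here $r=3$, $N(1)=0$ and $D(1)=-11$, so $\lambda^*=1$. No stable LTI controller stabilizes the plant. By Theorem 1(b), neither does any PBC with linear unprojected dynamics, whatever its order or sector.

Since $N(0)\ne0$, Theorem 1(a) nevertheless provides a PBC with any prescribed rate. Its only nonlinearity besides the projection is the scalar Lipschitz function $f_1$.

## 6 Conclusion

The unprojected dynamics of a PBC can stabilize plants for which every constant gain in the sector fails. We obtained exact conditions for freely chosen sectors at relative degree at least three, and for thin high-gain sectors at any relative degree when there are no imaginary zeros. The controllers retain the guarantee of [1] for the dissipative plants that match their sector.

The proofs give no estimate of the required gains, which may be very large. Stabilizability on a fixed sector remains open, as does the full free-sector classification for relative degrees one and two.
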